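# Shortlists and Sequential Elimination in Random Utility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of the best of $n$ items when an algorithm shortlists $k$ of them and a human makes the final choice, each using noisy scores from a Random Utility Model (RUM). Donahue, Gollapudi and Kollias proved that two equally accurate agents gain from this arrangement in the Mallows model with $k=2$, and left the Gaussian RUM to simulation. We prove the Gaussian statement for all $1<k<n$, all item values, and every correlation in $(-1,1)$ between the agents' errors. It follows from an exact criterion, in terms of the noise alone, for every elimination protocol among any number of evaluators to rank at least as well as a single evaluator. The criterion bounds a worst-case advantage ratio between two items, and for Gaussian noise it follows from the isoperimetric inequality. We also determine the best shortlist size for large pools of comparable items. With independent errors it is $n^{\sigma_A^2/(\sigma_A^2+\sigma_H^2)+o(1)}$, where $\sigma_A^2$ and $\sigma_H^2$ are the noise variances of the algorithm and the human.

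## 1 Introduction

A random utility model describes an evaluator who sees the value of each item through additive noise and ranks the items accordingly [16]. Many decisions involve several such evaluators in sequence. A classifier proposes a few diagnoses and a doctor chooses one, or two parties take turns striking names from a list. No scores are exchanged, and an item that one evaluator discards is lost to the others.

Donahue, Gollapudi and Kollias [7] formalized the basic case, in which an algorithm passes its top $k$ items to a human. They asked when the pair is *complementary* [1], that is, more likely to find the best item than either member alone, and which $k$ is best. For independent, equally accurate Mallows rankings they proved complementarity at $k=2$. For three items they also proved an asymmetry: a better human gains from a weaker partner more readily than a better algorithm does.

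For the Gaussian RUM, their other model, their evidence is numerical, and we know of no later proof. The difficulty is that the shortlist is a random set whose law depends on every item. We remove this dependence with an idea of Saha and Gopalan [12] from bandit learning. To compare the winning probabilities of two items in an arbitrary subset, they replace all other items by one threshold and bound the resulting *advantage ratio* at the worst threshold. We use one threshold per evaluator, and take the worst case among thresholds that are equally hard to pass.

**Our contributions:** We give a necessary and sufficient condition on the joint noise law for every elimination protocol to rank at least as well as a given single evaluator (Theorems 4 and 7). The comparison is strong. The two rankings can be coupled so that the protocol orders correctly every pair that the single evaluator does.

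Gaussian evaluators with any nonsingular covariance satisfy the condition against the least accurate among them. This settles the equal-accuracy question of [7] for every $n$ and $k$, and without their independence assumption (Corollaries 5 and 6). The shape of the noise matters: there is a smooth log-concave law for which every proper shortlist hurts on every instance. We also extend the Mallows theorem of [7] to all $k$ (Proposition 9).

For unequal accuracies, we prove a Gaussian form of the asymmetry for every $n$ (Theorem 10). We then find the exponent of the optimal $k$ in large pools. At that size, the shortlist separates items as sharply, to first order, as the best weighted average of the two scores (Theorem 11 and Corollary 12).

**Related Work:** The closest work is [7]. Kleinberg and Raghavan [9] study evaluators who compete, and their Gaussian theorem concerns three items. Donahue, Immorlica and Lucier [8] study selection with side information, with RUM proofs for Gumbel noise and simulations for Gaussian noise. Steyvers et al. [14] analyze complementarity when correlated confidence scores can be combined. Two-stage screening by cut-offs is compared with one-stage screening in [10] and with random shortlisting in [17]. The choice of selection fractions in normal populations is a classical topic in plant breeding [4, 5], and equal fractions at each stage correspond to $k=\sqrt n$. Our results concern a finite pool with fixed values and no prior.

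Several ingredients have precedents. Our criterion is an instance of Lehmann's ordering of experiments [11]. Di Tillio, Ottaviani and Sørensen [6] relate that ordering to hazard rates for selected and truncated data. For independent errors, the criterion becomes an inequality from Bobkov's work on extremal half-spaces [2]. Our coupling is in the style of the multivariate hazard construction [13].

**Organization:** Sections 2 and 3 describe the model and the objective. Section 4 defines the survival advantage ratio and bounds it for specific noise laws. Section 5 gives the comparison theorem and its converse, Section 6 treats unequal accuracies, and Section 7 lists remaining questions. Full proofs are in the appendix.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are coordinatewise. The vector $z[\ell\leftarrow v]$ is $z$ with coordinate $\ell$ replaced by $v$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

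### 2.1 Random Utility Models with Several Evaluators

There are $n\ge3$ items with values $\theta_1>\theta_2\ge\dots\ge\theta_n$, and $m\ge2$ evaluators. Evaluator $\ell$ gives item $i$ the score $X_i^\ell=\theta_i+\xi_i^\ell$. The vectors $\xi_1,\dots,\xi_n$ are independent copies of a vector $\xi$ with an everywhere positive density on $\mathbb R^m$. The coordinates of $\xi$ may be dependent. Put
$$G(z)=\Pr(\xi>z),\qquad z\in[-\infty,\infty)^m .$$

A *benchmark* is a single evaluator whose iid noise has an everywhere positive density $f$ and survival function $\bar F$. Its hazard rate is $h=f/\bar F$, and its ranking is denoted by $\pi^\circ$.

## 3 Problem Setting

### 3.1 Elimination protocols

In each of $n-1$ rounds, one evaluator removes the remaining item to which it gives the lowest score. A *schedule* names that evaluator as a function of the sequence of items removed so far. The output ranking $\pi$ has the last survivor first, followed by the other items in reverse order of removal. A schedule is *shared* if no evaluator ever makes all $n-1$ removals. Two special cases are:

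- **Pipeline:** Evaluators $1,\dots,m$ act in this order, in blocks of prescribed lengths.
- **Shortlist of size $k$:** The algorithm $A$ takes the first $n-k$ rounds and the human $H$ takes the rest. With independent errors, this is the unanchored model of [7].

### 3.2 Performance Objective: Complementarity and Dominance

Let $P_k$ be the probability that the shortlist of size $k$ selects item 1. Then $P_1$ and $P_n$ are the success probabilities of the algorithm and the human alone. The size $k$ is *complementary* if $P_k>\max(P_1,P_n)$.

Let $\mathrm{Inv}(\pi)$ be the set of pairs $(i,j)$ such that $\theta_i>\theta_j$ and $\pi$ ranks $j$ above $i$. We say that $\pi$ *dominates* $\pi'$ if they can be coupled so that $\mathrm{Inv}(\pi)\subseteq\mathrm{Inv}(\pi')$ almost surely. Under such a coupling, $\theta_{\pi(1)}\ge\theta_{\pi'(1)}$, and item 1 is ranked at least as high in $\pi$ as in $\pi'$.

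## 4 Connecting Elimination Protocols to Pairwise Survival

At any moment of a protocol, let $z_\ell$ be the score that evaluator $\ell$ gave to the item it removed most recently, or $-\infty$ if it has not acted. The survivors are exactly the items with $X_i>z$. This cut-off vector plays the role of the threshold in [12]. Let $\mathcal Z$ be the set of vectors in $[-\infty,\infty)^m$ with at least one finite coordinate.

**Definition 1 (Survival advantage ratio).** For $z\in\mathcal Z$ and a value gap $\Delta>0$, let
$$\mathrm{SAR}(z,\Delta)=\frac{G(z-\Delta\mathbf 1)}{G(z)} .$$
For $u\in(0,1)$, let $\text{Min-SAR}(u,\Delta)$ and $\text{Max-SAR}(u,\Delta)$ be its infimum and supremum over all $z$ with $G(z)=u$.

For the benchmark the corresponding ratio is $R_\Delta(u)/u$, where $R_\Delta(u)=\bar F(\bar F^{-1}(u)-\Delta)$. We consider two conditions, each required for all $u$ and $\Delta$:
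$$(\mathrm A^+)\quad \text{Min-SAR}(u,\Delta)\ge \frac{R_\Delta(u)}u,\qquad\qquad(\mathrm A^-)\quad \text{Max-SAR}(u,\Delta)\le \frac{R_\Delta(u)}u .$$
Either condition holds *strictly* if, in addition, $G(z-\Delta\mathbf 1)\ne R_\Delta(G(z))$ for every $\Delta>0$ and every $z$ with at least two finite coordinates.

**Lemma 2 (Effective cut-off).** *For $z\in\mathcal Z$ and $t\in\mathbb R$, let*
$$c_z(t)=t+\bar F^{-1}\big(G(z-t\mathbf 1)\big).$$
*Then $(\mathrm A^+)$ holds if and only if every $c_z$ is nonincreasing, and $(\mathrm A^-)$ holds if and only if every $c_z$ is nondecreasing. The strict conditions give strict monotonicity whenever $z$ has at least two finite coordinates.*

**Remark 1.** An item of value $t$ passes the cut-offs $z$ as often as it would pass the benchmark at the single cut-off $c_z(t)$. So $(\mathrm A^+)$ says that better items face a lower effective bar.

**Lemma 3 (Specific noise models).**

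1. *Gaussian. Let $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Put $\sigma_{\max}^2=\max_\ell\Sigma_{\ell\ell}$ and $\sigma_*^{-2}=\mathbf 1^\top\Sigma^{-1}\mathbf 1$. Then $(\mathrm A^+)$ holds strictly against the benchmark $\mathcal N(0,\sigma_{\max}^2)$, and $(\mathrm A^-)$ holds against $\mathcal N(0,\sigma_*^2)$.*
2. *Independent errors. Let the coordinates of $\xi$ be iid with the benchmark law. Then $(\mathrm A^+)$ is equivalent to $R_\Delta(uv)\le R_\Delta(u)R_\Delta(v)$ for all $u,v,\Delta$. It holds (strictly) if $h$ is (strictly) log-concave. Likewise, $(\mathrm A^-)$ holds (strictly) if $h$ is (strictly) log-convex.*
3. *Examples. The Gumbel and logistic laws have strictly log-concave hazard rates. The law with $h(x)=e^x+e^{2x}$ has a strictly log-convex hazard rate and a log-concave density.*

Both lemmas are proved in Appendix A.

## 5 Comparing a Protocol with a Single Evaluator

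### 5.1 The Single-Ticket coupling

We simulate a protocol using one uniform random number $U_i$ per item, which we call its ticket. An item leaves when its probability of passing the current cut-offs falls to the value of its ticket.

> **Algorithm 1: Single-Ticket**
>
> **Input:** values $\theta$, a schedule, and independent uniform $U_1,\dots,U_n\in(0,1)$.
>
> **Initialize:** $S\leftarrow[n]$ and $z\leftarrow(-\infty,\dots,-\infty)$.
>
> **While** $|S|>1$:
> 1. Let $\ell$ be the scheduled evaluator.
> 2. For each $i\in S$, let $V_i>z_\ell$ solve $G(z[\ell\leftarrow V_i]-\theta_i\mathbf 1)=U_i$.
> 3. Remove $I=\arg\min_{i\in S}V_i$ from $S$, and set $z_\ell\leftarrow V_I$.
>
> **Output:** the survivor, followed by the other items in reverse order of removal.

**Key idea:** The same tickets generate benchmark scores $W_i=\theta_i+\bar F^{-1}(U_i)$. A departing item has its benchmark score exactly at its effective cut-off, while each survivor is above its own. Under $(\mathrm A^+)$, a worse item can therefore outlast a better one only if the benchmark also prefers it.

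**Theorem 4 (Comparison).** *Fix any $n$, $\theta$ and schedule.*

1. *Under $(\mathrm A^+)$, $\pi$ dominates $\pi^\circ$. If the condition holds strictly and the schedule is shared, then $\Pr(\pi(1)=1)>\Pr(\pi^\circ(1)=1)$.*
2. *Under $(\mathrm A^-)$, the same statements hold with $\pi$ and $\pi^\circ$ exchanged.*

See Appendix B.1 for the proof. Combining the theorem with Lemma 3 gives the next two results.

**Corollary 5 (Gaussian evaluators).** *For $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, every elimination protocol dominates the least accurate evaluator. Every shared schedule selects the best item strictly more often than that evaluator. Every protocol is dominated by the ranking from the minimum-variance unbiased linear combination of the scores, whose noise variance is $\sigma_*^2$.*

**Corollary 6 (Complementarity at equal accuracy).** *Let $1<k<n$ and let $\theta$ be arbitrary.*

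1. *For Gaussian errors with equal variances and any correlation $\rho\in(-1,1)$, we have $P_k>P_1=P_n$.*
2. *The same holds for iid Gumbel (Plackett–Luce) errors and for iid logistic errors.*
3. *For iid errors with hazard rate $e^x$, we have $P_k=P_1=P_n$.*
4. *For iid errors with hazard rate $e^x+e^{2x}$, we have $P_k<P_1=P_n$.*

*Proof.* The schedule is shared, and each agent alone has the benchmark law. In part 3, both $(\mathrm A^+)$ and $(\mathrm A^-)$ hold. ∎

**Remark 2.** Dominance compares the laws of two rankings. On an actual run, the human may overturn a correct choice of the algorithm. Corollary 6 shows that with Gaussian errors the corrections outweigh these mistakes, however strongly the errors are correlated.

### 5.2 A Matching Converse

**Theorem 7 (Exact criterion).** *For a given noise law and benchmark, the following are equivalent.*

1. *Condition $(\mathrm A^+)$ holds.*
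2. *For every $n$, $\theta$ and schedule, $\pi$ dominates $\pi^\circ$.*
3. *For every $n$, $\theta$, pipeline and $r\in[n]$, item 1 is at least as likely to be in the top $r$ of $\pi$ as in the top $r$ of $\pi^\circ$.*

The proof is in Appendix B.2. Complementarity can also fail for a symmetric log-concave law, as a direct calculation shows (Appendix B.3).

**Proposition 8 (Uniform noise).** *Let all errors be independent and uniform on $[0,1]$. For every $n\ge5$ and $2\le k\le n-2$, there are values with $P_k<P_1=P_n$.*

### 5.3 The Mallows model

In the Mallows model the values are distinct, and a ranking $\pi$ has probability proportional to $q^{|\mathrm{Inv}(\pi)|}$ for some $q\in(0,1)$. Theorem 4 does not apply, but the advantage ratios inside the shortlist can be compared directly (Appendix B.4).

**Proposition 9.** *For independent Mallows agents with the same $q$, every $k$ with $1<k<n$ is complementary.*

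## 6 Results for Unequal Accuracies

We now consider shortlists with Gaussian errors of variances $\sigma_A^2,\sigma_H^2$ and correlation $\rho$.

### 6.1 Asymmetry between the two roles

**Theorem 10.** *Let $\rho=0$.*

1. *There is an absolute constant $\lambda_0>1$ such that, if $\sigma_H\le\sigma_A\le\lambda_0\sigma_H$, then $k=n-1$ is complementary for every $n\ge3$ and every $\theta$.*
2. *If $\sigma_A<\sigma_H$, then for every $n\ge3$ there are values for which no $k$ is complementary.*
3. *Any constant as in part 1 satisfies $\lambda_0\le2/\sqrt3$.*

Thus a somewhat weaker algorithm can help the human on every instance. A weaker human cannot always help the algorithm, however small the difference in accuracy. The proof is in Appendix C.1.

### 6.2 The optimal shortlist size

Let $0\le\rho<1$. For $\alpha\in[0,1]$, define
$$\kappa=\frac{1/\sigma_H-\rho/\sigma_A}{\sqrt{1-\rho^2}},\qquad \beta=\min(\alpha,1-\rho^2),\qquad s(\alpha)=\frac{\sqrt{1-\beta}}{\sigma_A}+\kappa\sqrt\beta .$$
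Note that $s(0)=1/\sigma_A$ and $s(1)=1/\sigma_H$. The next theorem evaluates the advantage ratio of [12] for the whole two-stage system.

**Theorem 11 (Advantage ratio of a shortlist).** *Fix $\sigma_A,\sigma_H,\rho$ and a sequence $B_n=o(\sqrt{\ln n})$. There is a sequence $\varepsilon_n\to0$ with the following property. Let $\theta_1-\theta_n\le B_n$, let $k=n^\alpha\in[n]$, and let $p_i$ be the probability that item $i$ is selected. Then, whenever $\theta_i\ne\theta_j$,*
$$\left|\frac{\ln(p_i/p_j)}{(\theta_i-\theta_j)\sqrt{2\ln n}}-s(\alpha)\right|\le\varepsilon_n .$$

The error in $\ln(p_i/p_j)$ is proportional to the gap $\theta_i-\theta_j$, so the next result needs no separation between values.

**Corollary 12 (Optimal size).** *Suppose also that $\rho<\min(\sigma_A/\sigma_H,\ \sigma_H/\sigma_A)$. Uniformly over these instances, every $k$ that maximizes $P_k$ satisfies*
$$k=n^{\alpha^*+o(1)},\qquad \alpha^*=1-\sigma_*^2/\sigma_A^2,$$
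*and is complementary for large $n$. Moreover, $s(\alpha^*)=1/\sigma_*$.*

The proofs are in Appendices C.2 and C.3.

**Remark 3.** At equal accuracy, $\alpha^*=(1-\rho)/2$. For independent errors, $\alpha^*=\sigma_A^2/(\sigma_A^2+\sigma_H^2)$, and large pools allow complementarity at any fixed ratio of accuracies. The value $1/\sigma_*$ is that of a single evaluator who combines the two scores optimally.

## 7 Conclusion and Future Directions

A worst-case ratio for two items decides whether all elimination protocols improve on a single evaluator. For equally accurate Gaussian evaluators they do, and in particular every proper shortlist is complementary.

Several questions remain. We have not found the best constant $\lambda_0$, nor the optimal $k$ when the values are widely spread. Theorem 7 is exact for the position of the best item, and a weaker condition may suffice if only first place matters. We also do not treat the anchoring model of [7], in which the algorithm's ranking changes the human's mean scores.

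---

# Supplementary Material

## A Appendix for Section 4

### A.1 Proof of Lemma 2

Put $z'=z-t\mathbf 1$. The inequality $c_z(t+\Delta)\le c_z(t)$ reads
$$\bar F^{-1}\big(G(z'-\Delta\mathbf 1)\big)\le\bar F^{-1}\big(G(z')\big)-\Delta .$$
Since $\bar F$ is strictly decreasing, this is equivalent to $G(z'-\Delta\mathbf 1)\ge R_\Delta(G(z'))$. The same equivalence holds for the reversed and the strict inequalities. ∎

### A.2 Proof of Lemma 3

We use two standard facts about the standard Gaussian measure $\gamma$ on a Euclidean space. For every Borel set $K$, every $t>0$ and every vector $d$,
$$\gamma\{x:\operatorname{dist}(x,K)\le t\}\ge\Phi\big(\Phi^{-1}(\gamma(K))+t\big),\tag{1}$$
$$\gamma(K+d)\le\Phi\big(\Phi^{-1}(\gamma(K))+|d|\big).\tag{2}$$
The first is the Gaussian isoperimetric inequality [3, 15]. The second is the Neyman–Pearson lemma for a shift.

**1. Gaussian noise.** Write $\xi^\ell=\langle a_\ell,g\rangle$, where $g$ is standard normal in $\mathbb R^m$. The vectors $a_\ell$ are linearly independent, and $|a_\ell|\le\sigma_{\max}$. Let
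$$K=\{x:\langle a_\ell,x\rangle\ge z_\ell\ \ \forall\ell\},\qquad K'=\{x:\langle a_\ell,x\rangle\ge z_\ell-\Delta\ \ \forall\ell\}.$$
These sets have measures $G(z)$ and $G(z-\Delta\mathbf 1)$. Put $t=\Delta/\sigma_{\max}$. By Cauchy–Schwarz, $K'$ contains the closed $t$-neighbourhood of $K$. For the benchmark $\mathcal N(0,\sigma_{\max}^2)$ we have $R_\Delta(u)=\Phi(\Phi^{-1}(u)+t)$, so (1) gives $(\mathrm A^+)$.

For strictness, suppose that $z_\ell$ and $z_{\ell'}$ are finite, with $\ell\ne\ell'$. By linear independence, some $y\in K'$ meets all finite constraints of $K'$ with equality. Every $x\in K$ then satisfies
$$\langle a_\ell,x-y\rangle\ge\Delta,\qquad\langle a_{\ell'},x-y\rangle\ge\Delta .$$
If $|x-y|\le t$, equality in Cauchy–Schwarz makes the nonzero vector $x-y$ parallel to both $a_\ell$ and $a_{\ell'}$, which is impossible. Since $K$ is closed, $\operatorname{dist}(y,K)>t$. A small ball around $y$ therefore avoids the $t$-neighbourhood of $K$. This ball meets $K'$ in positive measure, because $K'$ is convex with nonempty interior. Hence the inequality is strict.

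Finally, let $\mu$ solve $\langle a_\ell,\mu\rangle=1$ for all $\ell$. Then $|\mu|=1/\sigma_*$ and $K'=K-\Delta\mu$, so (2) gives $(\mathrm A^-)$ against $\mathcal N(0,\sigma_*^2)$.

**2. Independent errors.** Let $\Gamma=-\ln\bar F$, and define
$$T(t)=-\ln R_\Delta(e^{-t})=\Gamma(\Gamma^{-1}(t)-\Delta),\qquad T(0)=0 .$$
Put $t_\ell=\Gamma(z_\ell)$, which is positive exactly when $z_\ell$ is finite. Then
$$G(z-\Delta\mathbf 1)=\exp\Big(-\sum_\ell T(t_\ell)\Big),\qquad R_\Delta(G(z))=\exp\Big(-T\Big(\sum_\ell t_\ell\Big)\Big).$$
Thus $(\mathrm A^+)$ says that $T$ is superadditive for each $\Delta$, which is the stated product inequality. Likewise, $(\mathrm A^-)$ says that $T$ is subadditive.

We have $T'(t)=h(x-\Delta)/h(x)$ at $x=\Gamma^{-1}(t)$. If $h$ is (strictly) log-concave, then $T$ is (strictly) convex. As $T$ is continuous at $0$ with $T(0)=0$, it is (strictly) superadditive on positive arguments. The log-convex case is symmetric.

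**3. Examples.** For the logistic law, $(\ln h)'=1/(1+e^x)$. For the Gumbel law, put $y=e^{-x}$. Then $h=y/(e^y-1)$ and $(\ln h)'=-1+y/(1-e^{-y})$. Both derivatives strictly decrease in $x$.

For $h=e^x+e^{2x}$, we have $(\ln h)''=e^x/(1+e^x)^2>0$, while $(\ln f)''=(\ln h)''-e^x-2e^{2x}<0$. ∎

## B Appendix for Section 5

### B.1 Proof of Theorem 4

Write $G_i(z)=G(z-\theta_i\mathbf 1)$.

**Step 1: Algorithm 1 has the law of the protocol.** The *history* is the list of removed items and cut-off vectors so far. We prove three statements by induction on the number of rounds.

- (i) The history has the same law in the protocol and in Algorithm 1.
- (ii) Given the protocol's history, the survivors' vectors $X_i$ are independent, each with its original law conditioned on $X_i>z$.
- (iii) Given the history of Algorithm 1, the survivors' tickets are independent, with $U_i$ uniform on $(0,G_i(z))$.

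All three hold initially. Suppose that they hold now and that evaluator $\ell$ acts next. On $v>z_\ell$, the function $v\mapsto G_i(z[\ell\leftarrow v])$ decreases continuously and strictly from $G_i(z)$ to $0$. So $V_i$ is well defined.

By (ii) and (iii), the families $(X_i^\ell)_{i\in S}$ and $(V_i)_{i\in S}$ each consist of conditionally independent variables with the continuous survival functions
$$v\mapsto G_i(z[\ell\leftarrow v])/G_i(z).$$
Hence the removed item and the new cut-off have the same conditional law in both processes. This gives (i).

Now condition also on item $I$ attaining the minimum, with value $v$. The other survivors remain independent, and each is conditioned only on exceeding $v$. With $z'=z[\ell\leftarrow v]$, this means $X_i>z'$ in the protocol and $U_i<G_i(z')$ in Algorithm 1. This gives (ii) and (iii).

**Step 2: Dominance.** The variables $W_i=\theta_i+\bar F^{-1}(U_i)$ are independent benchmark scores. Let $\pi^\circ$ rank them. Suppose that Algorithm 1 removes $i$ while $j$ survives, and let $z$ be the cut-off vector just after this removal. Then $U_i=G_i(z)$ and $U_j<G_j(z)$, so
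$$W_i=c_z(\theta_i),\qquad W_j>c_z(\theta_j).\tag{3}$$

Under $(\mathrm A^+)$, if $\theta_i>\theta_j$, then Lemma 2 and (3) give $W_i<W_j$. So every inversion of $\pi$ is an inversion of $\pi^\circ$.

Under $(\mathrm A^-)$, if $\theta_i<\theta_j$, they again give $W_i<W_j$. So every pair ordered correctly by $\pi$ is ordered correctly by $\pi^\circ$.

**Step 3: Strictness.** With positive probability, the last two survivors are items 1 and 2. This happens, for example, whenever all evaluators rank these two above the rest. Condition on such a history of Algorithm 1. By (3), it determines $W_i$ for every removed item.

Let $\ell$ be the final evaluator, and put $z^v=z[\ell\leftarrow v]$. Since the schedule is shared, $z^v$ has at least two finite coordinates. For $i=1,2$ we have $W_i=c_{z^{V_i}}(\theta_i)$. Both functions $v\mapsto c_{z^v}(\theta_i)$ are continuous and tend to infinity. Fix $v>z_\ell$ at which both exceed the benchmark scores of all removed items.

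If $(\mathrm A^+)$ holds strictly, then $c_{z^v}(\theta_1)<c_{z^v}(\theta_2)$. So the benchmark selects item 2 whenever $(V_1,V_2)$ lies in a small neighbourhood of $(v,v)$. The part of this neighbourhood where $V_1>V_2$ has positive conditional probability, and there the protocol selects item 1. By Step 2, the protocol also selects item 1 whenever the benchmark does. The strict inequality follows.

If $(\mathrm A^-)$ holds strictly, the benchmark selects item 1 near $(v,v)$, and we use the part where $V_2>V_1$. ∎

### B.2 Proof of Theorem 7

Theorem 4 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Assume statement 3, and fix $z\in\mathbb R^m$ and $\Delta>0$. Put
$$u_\ell=G(z_1,\dots,z_\ell,-\infty,\dots,-\infty),$$
so that $1>u_1>\dots>u_m=G(z)>0$.

Take $\theta=(\Delta,0,\dots,0)$ and $k_\ell=\lfloor nu_\ell\rfloor$ with $n$ large. Consider the pipeline in which evaluator $\ell$ reduces the pool to $k_\ell$ items, and evaluator $m$ then continues to the end. Set $r=k_m$. Let $\hat z_\ell$ be the cut-off of evaluator $\ell$ when $k_\ell$ items remain.

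Use one infinite sequence $\xi_1,\xi_2,\dots$ for all $n$. By the multivariate Glivenko–Cantelli theorem, almost surely the fraction of items with $X_i>y$ tends to $G(y)$ uniformly in $y$. The shift of item 1 changes this fraction by at most $1/n$. Therefore
$$G(\hat z_1,\dots,\hat z_\ell,-\infty,\dots,-\infty)\to u_\ell\quad\text{for each }\ell .$$
The marginals of $\xi$ are continuous, and $G$ is strictly decreasing in each coordinate. Induction on $\ell$ thus gives $\hat z_\ell\to z_\ell$ almost surely.

Item 1 is in the top $r$ exactly when $X_1>\hat z$. The probability of this event tends to $G(z-\Delta\mathbf 1)$. By the same argument with one evaluator, the corresponding probability for the benchmark tends to $R_\Delta(G(z))$. Statement 3 therefore gives $G(z-\Delta\mathbf 1)\ge R_\Delta(G(z))$. By continuity, this extends to all $z\in\mathcal Z$. ∎

### B.3 Proof of Proposition 8

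Take $\theta=(\Delta,0,\dots,0)$ and let $\Delta\downarrow0$. For $1\le r<N$, let $Z$ be the $r$-th largest of $N-1$ independent uniform variables. In a pool of $N$ items, item 1 is in the top $r$ with probability
$$\mathbb E\min(1,1-Z+\Delta)=r/N+\Delta+o(\Delta).$$
Thus $P_1=1/n+\Delta+o(\Delta)$. By independence of the two agents,
$$P_k=\Big(\frac kn+\Delta\Big)\Big(\frac1k+\Delta\Big)+o(\Delta)=\frac1n+\Big(\frac kn+\frac1k\Big)\Delta+o(\Delta).$$
The coefficient of $\Delta$ is less than 1 exactly when $n>k+1+1/(k-1)$. This holds in the stated range. ∎

### B.4 Proof of Proposition 9

Condition on the shortlist $S=\{i_1<\dots<i_k\}$, where $i_1=1$. Inversions involving an item outside $S$ do not depend on the order within $S$. So the algorithm orders $S$ by a Mallows law on $k$ items. It ranks $i_a$ first with probability proportional to $q^{a-1}$.

Let $t_a$ be the probability that the human prefers $i_a$ to the rest of $S$. We apply the exchange argument of [7] to consecutive members of $S$. Exchanging $i_a$ and $i_{a+1}$ maps the rankings counted by $t_{a+1}$ bijectively to those counted by $t_a$. It lowers the number of inversions by $1+2N$, where $N$ counts the items lying between the two in both value and position.

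Hence $t_{a+1}\le qt_a$, with strict inequality if $i_{a+1}>i_a+1$. It follows that $t_1\ge1/\sum_{a=1}^kq^{a-1}$, and the right side is the algorithm's conditional success probability. The inequality is strict for $S=\{1,3,4,\dots,k+1\}$, which has positive probability. Summing over all $S\ni1$ gives $P_k>P_1=P_n$. ∎

## C Appendix for Section 6

### C.1 Proof of Theorem 10

**Part 1.** Corollary 5 gives $P_{n-1}>P_1$, so it remains to prove $P_{n-1}>P_n$. Let $a_j$ be the probability that the algorithm ranks $j$ last. Let $b_{ij}$ be the probability that the human ranks $i$ first and $j$ second in the whole pool. Then $P_{n-1}=\sum_{j\ge2}a_j(P_n+b_{j1})$ and $P_n=\sum_{j\ge2}b_{1j}$, so
$$P_{n-1}-P_n=\sum_{j\ge2}(a_jb_{j1}-a_1b_{1j}).\tag{4}$$
We show that $a_j/a_1>b_{1j}/b_{j1}$ for each $j$.

*Reduction to three items.* For $\Delta>0$ and a bounded positive weight $w$, let
$$\Lambda(\Delta,w)=\ln\frac{\int\varphi(x)\bar\Phi(x-\Delta)w(x)\,dx}{\int\varphi(x-\Delta)\bar\Phi(x)w(x)\,dx}.$$
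The ratio of the two integrands is $h(x)/h(x-\Delta)$, where $h=\varphi/\bar\Phi$. For a standard normal $N$,
$$(\ln h)'(x)=h(x)-x>0,\qquad(\ln h)''(x)=-\operatorname{Var}(N\mid N>x)<0 .$$
So this ratio exceeds 1 and is strictly decreasing. By Chebyshev's association inequality, multiplying $w$ by a bounded positive nonincreasing function cannot lower $\Lambda$. Multiplying by a nondecreasing one cannot raise it. A strictly monotone factor changes $\Lambda$ strictly.

Put $\lambda=\sigma_A/\sigma_H$, $\Delta=(\theta_1-\theta_j)/\sigma_A$ and $d_l=(\theta_l-\theta_j)/\sigma_A$. With products over $l\notin\{1,j\}$,
$$\ln\frac{a_j}{a_1}=\Lambda\Big(\Delta,\prod_l\bar\Phi(\cdot-d_l)\Big),\qquad \ln\frac{b_{1j}}{b_{j1}}=\Lambda\Big(\lambda\Delta,\prod_l\Phi(\cdot-\lambda d_l)\Big).$$
Define
$$L_+(\Delta)=\Lambda\big(\Delta,\bar\Phi(\cdot-\tfrac\Delta4)\big),\qquad L_0(\Delta)=\Lambda(\Delta,1),\qquad L_-(\Delta)=\Lambda\big(\Delta,\Phi(\cdot-\tfrac\Delta4)\big).$$
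Then $L_+>L_0>L_->0$. Fix any third item $l$, and recall that $\Phi$ and $\bar\Phi$ are log-concave.

- If $d_l\le\Delta/4$, then $\bar\Phi(x-d_l)/\bar\Phi(x-\Delta/4)$ is nonincreasing and at most 1. So $\ln(a_j/a_1)\ge L_+(\Delta)$, while $\ln(b_{1j}/b_{j1})\le L_0(\lambda\Delta)$.
- If $d_l>\Delta/4$, then $\Phi(x-\lambda d_l)/\Phi(x-\lambda\Delta/4)$ is nondecreasing and at most 1. So $\ln(b_{1j}/b_{j1})\le L_-(\lambda\Delta)$, while $\ln(a_j/a_1)\ge L_0(\Delta)$.

It suffices to find $\lambda_0>1$ such that
$$\frac{L_0(\lambda\Delta)}{L_+(\Delta)}<1\quad\text{and}\quad\frac{L_-(\lambda\Delta)}{L_0(\Delta)}<1\qquad\text{for all }\Delta>0,\ \lambda\in[1,\lambda_0].\tag{5}$$

*Small gaps.* Differentiate under the integrals at $\Delta=0$. The terms coming from the derivative of the weight cancel. Thus $L_+/\Delta$, $L_0/\Delta$ and $L_-/\Delta$ tend to the means of $h(x)-x$ under the densities proportional to $\varphi\bar\Phi^2$, $\varphi\bar\Phi$ and $\varphi\bar\Phi\Phi$, respectively. Since $h(x)-x$ is positive and strictly decreasing, these limits are positive and strictly decreasing in the order listed.

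*Large gaps.* Let $C$ be a polyhedral cone with nonempty interior. A vector with law $\mathcal N(\Delta y,I)$ lies in $C$ with probability
$$\exp\big(-\tfrac12\Delta^2\operatorname{dist}(y,C)^2+o(\Delta^2)\big).$$
Take $y=(y_1,y_j,y_l)=(1,0,\tfrac14)$. The relevant cones are:

| Cone | Nearest point to $y$ | $\tfrac12\operatorname{dist}^2$ |
|---|---|---|
| $j$ last, or $1$ above $j$ | $y$ | $0$ |
| $1$ last | $(5/12,\ 5/12,\ 5/12)$ | $13/48$ |
| $j$ above $1$, or the order $j,1,l$ | $(1/2,\ 1/2,\ 1/4)$ | $1/4$ |
| the order $1,j,l$ | $(1,\ 1/8,\ 1/8)$ | $1/64$ |

So $L_+/\Delta^2$, $L_0/\Delta^2$ and $L_-/\Delta^2$ tend to $13/48>1/4>15/64$, respectively.

Both ratios in (5) therefore extend continuously to the compact set of $(\lambda,\Delta)\in[1,2]\times[0,\infty]$. Both are less than 1 on $\{1\}\times[0,\infty]$. Compactness gives $\lambda_0$, which depends on neither $n$ nor $\theta$.

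**Part 2.** Take $\theta=(1,0,-M,\dots,-M)$ and let $M\to\infty$. Then $P_1\to\Phi(1/(\sqrt2\sigma_A))$. For every $k\ge2$, $P_k$ tends to the smaller number $\Phi(1/(\sqrt2\sigma_H))$.

**Part 3.** Take $n=3$ and $\theta=(M,0,0)$, and let $M\to\infty$. The cone estimate gives $a_1=\exp(-(1+o(1))M^2/(3\sigma_A^2))$. Also $b_{12}+b_{13}\to1$ and $b_{j1}\le\exp(-M^2/(4\sigma_H^2))$. If $3\sigma_A^2>4\sigma_H^2$, then (4) is negative for large $M$. ∎

### C.2 Proof of Theorem 11

After a translation, we may work with arbitrary unsorted $\theta\in[0,B_n]^n$. Put $\tau=\sqrt{2\ln n}$, and define the plane vectors
$$e_A=(1,0),\qquad e_H=(\rho,\sqrt{1-\rho^2}),\qquad\mu=(1/\sigma_A,\kappa),\qquad y(\alpha)=(\sqrt{1-\beta},\sqrt\beta).$$
Then $\langle e_A,\mu\rangle=1/\sigma_A$, $\langle e_H,\mu\rangle=1/\sigma_H$ and $s(\alpha)=\langle\mu,y(\alpha)\rangle$.

With independent standard normal $g_l\in\mathbb R^2$, the scores of item $l$ can be written as
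$$X_l^A=\sigma_A\langle e_A,g_l+\theta_l\mu\rangle,\qquad X_l^H=\sigma_H\langle e_H,g_l+\theta_l\mu\rangle .$$
The winner is a fixed function of the vectors $g_l+\theta_l\mu$. Put $x_l=g_l/\tau$. Differentiating the joint density gives
$$\frac{\partial\ln p_i}{\partial\theta_l}=\tau\,\mathbb E\big[\langle\mu,x_l\rangle\,\big|\,i\text{ wins}\big].\tag{6}$$

We will show that, uniformly in $k$, $\theta$ and $i\ne j$,
$$\mathbb E\big[\,|x_i-y(\alpha)|+|x_j|\ \big|\ i\text{ wins}\big]\to0.\tag{7}$$
This implies the theorem. Indeed, let $\theta'$ be $\theta$ with coordinates $i$ and $j$ exchanged, so that $p_j(\theta)=p_i(\theta')$. The segment from $\theta'$ to $\theta$ lies in $[0,B_n]^n$. Integrating (6) along it and using (7) gives
$$\ln(p_i/p_j)=(\theta_i-\theta_j)\,\tau\,(s(\alpha)+o(1)).$$

Since $y(\cdot)$ is continuous, it suffices to prove (7) along any sequence of instances in which $\ln k/\ln n$ converges. Call the limit $\alpha$. Put $a=\sqrt{1-\alpha}$, $y=y(\alpha)$ and $b=\langle e_H,y\rangle$.

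**Step 1: Every item wins with probability at least $n^{-1-o(1)}$.** Some item $l$ has $p_l\ge1/n$. Exchanging $\theta_i$ and $\theta_l$ moves the mean of the joint Gaussian vector by at most $\sqrt2|\mu|B_n=o(\tau)$. By (2),
$$p_i\ge\Phi\big(\Phi^{-1}(1/n)-o(\tau)\big)=n^{-1-o(1)}.\tag{8}$$

**Step 2: Two constraints on the winner.** Let $K=\{x:|x|\le1,\ \langle e_A,x\rangle\ge a\}$. The function $t\mapsto\rho t+\sqrt{1-\rho^2}\sqrt{1-t^2}$ is strictly concave, with its maximum at $t=\rho$. The first coordinate of $y$ is $\max(a,\rho)$. So $y$ is the unique maximizer of $\langle e_H,\cdot\rangle$ on $K$.

Fix $\delta>0$. We claim that, except with probability $\exp(-n^{\Omega(1)})$, the winner's vector $x$ satisfies
$$\langle e_A,x\rangle\ge a-\delta\quad\text{if }a>0,\qquad\qquad\langle e_H,x\rangle\ge b-\delta\quad\text{if }a<1.\tag{9}$$
We use that $X_l^A/(\sigma_A\tau)=\langle e_A,x_l\rangle+o(1)$ uniformly in $l$, and likewise for $H$.

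For the first constraint, we may assume $\delta<a$. The number of items with $\langle e_A,x_l\rangle\ge a-\delta/2$ is binomial with mean $n^{1-(a-\delta/2)^2+o(1)}$. This exceeds $k=n^{1-a^2+o(1)}$ by a positive power of $n$. By the Chernoff bound there are at least $k$ such items, except with the stated probability. Every shortlisted item then satisfies the first constraint.

For the second constraint, $a<1$, so $K$ has nonempty interior. Choose a closed disc in that interior on which $\langle e_H,x\rangle\ge b-\delta/2$. For some $c>0$, all its points satisfy $|x|^2\le1-c$ and $\langle e_A,x\rangle\ge a+2c$. Each of the following events fails with probability at most $\exp(-n^{\Omega(1)})$:

- Some $x_l$ lies in the disc. Each does so independently, with probability at least $n^{-1+c-o(1)}$.
- Fewer than $k$ items have $\langle e_A,x_l\rangle\ge a+c$. Their expected number is $\nu\le n^{1-(a+c)^2}$. The failure probability is therefore at most $(e\nu/k)^k\le2^{-k}$ for large $n$, and $k=n^{\Omega(1)}$.

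On these two events, an item in the disc is shortlisted. The winner's human score is at least as large as that item's, which gives the second constraint.

**Step 3: Localization.** Let $Q_\delta$ be the set of points satisfying the applicable constraints in (9). Then
$$Q_0\cap\{|x|\le1\}=\{y\}.$$
For $0<a<1$, this is the uniqueness of the maximizer. For $a=1$, it holds because $y=e_A$. For $a=0$, it holds because $y=e_H$ and $b=1$.

Fix $\eta\in(0,1)$. By compactness, there is $\delta>0$ such that every $x\in Q_\delta$ with $|x|^2\le1+\delta$ lies within $\eta^2/4$ of $y$. In the plane, $\Pr(|x_l|>t)=n^{-t^2}$. Since $x_i$ and $x_j$ are independent,
$$\Pr\big(i\text{ wins and }\max(|x_i-y|,|x_j|)>\eta\big)\le e^{-n^{\Omega(1)}}+n^{-1-\delta}+n^{-(1-\eta^2/4)^2-\eta^2}.$$
The last term is at most $n^{-1-\eta^2/2}$. By (8), the whole right side is $o(p_i)$.

Also, Cauchy–Schwarz gives $\mathbb E[|x_l|;\,|x_l|>2]=O(n^{-2})=o(p_i)$ for $l=i,j$. Hence the left side of (7) has limit superior at most $2\eta$. Since $\eta$ was arbitrary, (7) follows. ∎

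### C.3 Proof of Corollary 12

We have $1/P_k=1+\sum_{j\ge2}p_j/p_1$, and every gap $\theta_1-\theta_j$ is positive. Let $k=n^\alpha$ and $k'=n^{\alpha'}$. Applying Theorem 11 to each term of the sum shows that
$$s(\alpha)>s(\alpha')+2\varepsilon_n\quad\Longrightarrow\quad P_k>P_{k'}.\tag{10}$$

As in Appendix A.2, $|\mu|=1/\sigma_*$. So $s(\alpha)=\langle\mu,y(\alpha)\rangle\le1/\sigma_*$, with equality exactly when $y(\alpha)=\mu/|\mu|$. The hypothesis $\rho<\sigma_A/\sigma_H$ says that $\kappa>0$. Given this, the hypothesis $\rho<\sigma_H/\sigma_A$ is equivalent to $\kappa^2/|\mu|^2<1-\rho^2$. Thus the continuous function $s$ has the unique maximizer
$$\alpha^*=\kappa^2/|\mu|^2=1-\sigma_*^2/\sigma_A^2\in(0,1-\rho^2),$$
and $s(\alpha^*)=1/\sigma_*$.

Fix a neighbourhood of $\alpha^*$. By (10), for large $n$ the size $\lceil n^{\alpha^*}\rceil$ is strictly better than every size whose exponent lies outside this neighbourhood. Taking the neighbourhood small shows that every optimal size is $n^{\alpha^*+o(1)}$, and that it is strictly better than both $k=1$ and $k=n$. ∎
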